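# A Short Correctness Proof for Querying Guarded Fragments by Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Schmidt introduced the resolution procedure Q-AR for answering and rewriting Boolean conjunctive queries over finite, equality-free theories in the guarded and loosely guarded fragments. We give a short, self-contained proof that it is sound, complete and terminating. One truncation argument controls all unifiers. A model is built for the loosely guarded clauses alone, and the query clauses are verified in it by the induction that also gives termination.

The theorem needs two corrections to the published pseudocode: a query clause must be retained after an inference, and the predicate symbols introduced by renaming must be reused. Examples show that it fails without either. The rewriting is a first-order sentence with equality and auxiliary predicates, which a database entails exactly when the query follows.

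## 1. Introduction

A database is often queried together with a logical theory that describes its domain. Given a theory $\Sigma$, a database $\mathcal D$ and a Boolean conjunctive query (BCQ) $q$, the task is to decide whether $\Sigma\cup\mathcal D\models q$. We take $\Sigma$ in the guarded fragment (GF) [1] or the loosely guarded fragment (LGF) [10]. The problem is then decidable [3, 4]. The main theorem of Zheng and Schmidt [13, Theorems 7.1 and F.3] says more: a particular resolution procedure, **Q-AR**, decides it, and can compile $\Sigma$ and $q$ before the data are known.

The difficulty is that $\neg q$ need not be guarded, so resolution can produce ever deeper terms and ever more variables. Q-AR resolves only the literals that would receive the deepest terms. It then cuts the resolvent into pieces, using new predicate symbols called *definers*. One must show that the pieces have the right form, that no refutation is lost, and that finitely many definers suffice.

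### Contributions

We prove this theorem for the rules of [13], with the two corrections explained in Section 7. Rewriting is understood in the sense of entailment. The proof is shorter for three reasons.

- **One lemma handles all unifiers.** Truncating a unifier just below its greatest depth gives another unifier (Lemma B.1). This replaces the chain of matching lemmas in [13, Appendix D].
- **Query clauses stay out of the model construction.** They are checked afterwards, by induction on their size. We therefore need no redundancy theory for partial inferences and no ordering conditions on definers.
- **The structure of queries plays almost no role.** We use only that every variable of a simplified, unguarded query clause occurs in two literals. Surface literals, isolated variables and hypergraph acyclicity are not needed.

The outside facts we use are textbook properties of clausification, unification, and path and multiset orderings, together with König's lemma.

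### Related Work

Resolving on the deepest variables goes back to de Nivelle and de Rijke [5] and to Ganzinger and de Nivelle [7]. The top-variable form used here comes from [12, 13], and separation comes from [9]. Our model construction is that of Bachmair and Ganzinger [2], and we prove what we need of it. Bounding a most general unifier by exhibiting a shallow unifier is a familiar device; see [8, Lemma 2.1.14] for function-free atoms.

The closest work besides [13] is its successor [14], which develops a general partial resolution calculus and also covers the clique-guarded fragment. Zheng's thesis [11] treats guarded negation as well. From [14] we take the requirement that all compound terms of a clause have the same arguments (*strong compatibility*), its use in unskolemisation, and the entailment reading of rewriting. Reuse of definers is a standard device, which we recall is also adopted there, and we claim no novelty for it.

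## 2. Preliminaries

Variables and constants have depth $0$. A *compound term* $f(t_1,\dots,t_k)$, with $k\ge1$, has depth $1+\max_i\operatorname{dep}(t_i)$. The depth of an atom or clause is the greatest depth of its arguments, or $0$ if there are none. *Flat* means of depth $0$.

A *clause* is a finite multiset of literals, read as a universally closed disjunction, and $\bot$ is the empty clause. We write $\operatorname{var}(E)$ for the variables of $E$. A most general unifier (mgu) $\sigma$ is taken to be idempotent and to involve only variables of the unified atoms. Thus $\sigma\gamma=\gamma$ for every unifier $\gamma$.

A *database* is a finite set of flat ground atoms. A *BCQ* is the existential closure of a conjunction of flat atoms. Free variables in formulas of $\Sigma$ are read existentially.

## 3. From formulas to clauses

**Definition 3.1.** LGF is generated from $\top$, $\bot$ and flat, equality-free atoms by Boolean connectives and the quantifications $\forall\bar y(\Delta\to F)$ and $\exists\bar y(\Delta\wedge F)$. Here $\Delta$ is a conjunction of such atoms that contains every free variable of $F$. Moreover, each variable in $\bar y$ must share an atom of $\Delta$ with each other variable of $\Delta$. GF is the case in which every $\Delta$ is a single atom.

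**Definition 3.2.** A *query clause* is a flat clause without positive literals. An *LG clause* is a clause $C$ such that:

- **(L1)** for some tuple $\bar u$ of variables and constants that includes all variables of $C$, every compound term in $C$ has the form $f(\bar u)$;
- **(L2)** any two variables of $C$, equal or distinct, occur together in a flat negative literal of $C$.

If $C$ is not flat, then $\bar u$ is unique, and we call it *the tuple of $C$*. A *guard* of a flat clause is a negative literal containing all its variables. A query clause is *guarded* if it is empty or has a guard, and it is then an LG clause.

Two facts about an LG clause $C$ are immediate.

- **(F1)** If $\lambda$ maps the variables of $C$ to variables or constants, then $C\lambda$ is an LG clause with no more variables than $C$.
- **(F2)** Let $A$ be a non-flat atom of $C$ and $\theta$ a substitution. Then $\operatorname{dep}(t\theta)=\operatorname{dep}(A\theta)$ for each compound argument $t$ of $A$, and $\operatorname{dep}(x\theta)<\operatorname{dep}(A\theta)$ for each variable $x$ of $C$.

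### The transformation Q-Trans

Negate $q$ to obtain a query clause, and regard $\mathcal D$ as a set of unit clauses. Put $\Sigma$ in negation normal form and drop vacuous quantifiers. Working from the inside out, replace each subformula $\forall\bar y(\neg G_1\vee\dots\vee\neg G_k\vee F)$, with free variables $\bar x$, by a new atom $p(\bar x)$. Add the definition

$$\forall\bar x\bar y\,\bigl(\neg p(\bar x)\vee\neg G_1\vee\dots\vee\neg G_k\vee F\bigr).\tag{1}$$

Skolemise the existential variables of (1) by terms $f(\bar x,\bar y)$, and those outside all definitions by constants. Finally, distribute disjunction over conjunction.

**Proposition 3.3.** *For a finite set $\Sigma$ of LGF formulas, Q-Trans yields a finite set $N$ of LG clauses and query clauses. The set $N$ entails $\Sigma\cup\mathcal D\cup\{\neg q\}$, and every model of the latter expands to a model of $N$.*

This and the later statements are proved in the appendices.

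## 4. The inference system T-Inf

### Ordering and selection

Order atoms by a lexicographic path ordering $\succ$ [6] whose total precedence puts function symbols above constants and constants above predicates. New definers may go anywhere among the predicates. The ordering is stable under substitution. Over a finite signature it is total and well-founded on ground atoms.

Literals are compared by their atoms, with $\neg A\succ A$. Ground clauses are compared by the multiset extension. A literal is *maximal* in a clause if no literal there is greater. Requiring maximality in some ground instance, as [13] does, changes nothing below.

The *eligible* literals of an LG or query clause $C$ are given by the first case that applies.

1. If $C$ is ground, its maximal literals are eligible.
2. If $C$ has a non-flat negative literal, one such literal is selected.
3. If $C$ is not flat, its maximal literals are eligible.
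4. If $C$ has a guard, one guard is selected.
5. Otherwise all negative literals are selected.

In cases 2, 4 and 5 the eligible literals are the selected ones.

In an LG clause, a term $f(\bar u)$ exceeds every variable and constant, and hence every flat atom. This gives a third fact.

- **(F3)** In a non-flat LG clause, every eligible literal is non-flat. An LG clause with a flat eligible positive literal is flat and ground.

### The rules

**Fact** derives $(D\vee B)\sigma$ from $D\vee B\vee B'$, where $B$ is an eligible positive literal and $\sigma$ is an mgu of the atoms $B$ and $B'$.

**Conden** replaces a clause $C$ by a proper submultiset that has the same set of literals as some instance of $C$. The two clauses are equivalent. In particular, Conden removes repeated literals.

**Res** and **TRes** take variable-disjoint copies of a *main premise* $C$ and of *side premises* $C_j$:

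$$C=\neg A_1\vee\dots\vee\neg A_n\vee D,\qquad C_j=B_j\vee D_j\quad(1\le j\le n).$$

Each $B_j$ is positive and eligible. For Res, $C$ falls under cases 1–4, $n=1$, and $\neg A_1$ is eligible. For TRes, $C$ falls under case 5, and the $\neg A_j$ are all its negative literals. In both rules the $A_j$ together contain all variables of $C$.

The $n$ pairs $(A_j,B_j)$ must have a simultaneous mgu $\theta$. Put

$$h=\max_j\operatorname{dep}(A_j\theta),$$

and call a variable $x$ of $C$ a *top variable* if $\operatorname{dep}(x\theta)=h$. For Res put $m=1$. For TRes, number the atoms so that $A_1,\dots,A_m$ are those containing a top variable; here $m\ge1$ because $C$ is flat and not ground. Let $\sigma$ be an mgu of the first $m$ pairs, which we call *resolved*. The *resolvent* is

$$(D_1\vee\dots\vee D_m\vee\neg A_{m+1}\vee\dots\vee\neg A_n\vee D)\sigma.\tag{2}$$

We keep this notation throughout.

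## 5. T-Inf preserves LG clauses

All resolved atoms have the same depth $h$ under $\theta$. This forces $\sigma$ to map the variables of the side premises to variables or constants (Lemma B.1). Side premises that meet in a top variable then acquire the same tuple (Lemma B.2). When the main premise is an LG clause, they all acquire the same tuple.

**Theorem 5.1.** *Applied to LG clauses, each of Fact, Conden, Res and TRes yields an LG clause with no more variables than one of its premises.*

## 6. Reducing query clauses

The *rank* of a query clause is the pair (number of literals, number of variables). Ranks are ordered lexicographically.

### Split and Sep

**Split** applies to a query clause $Q_1\vee Q_2$ whose two parts are nonempty and variable-disjoint. The computation continues on two branches, one with $Q_1$ and one with $Q_2$.

**Sep** applies to a query clause $\neg A\vee C\vee D$ with $\operatorname{var}(C)\subseteq\operatorname{var}(A)$ and $\operatorname{var}(A)\not\subseteq\operatorname{var}(D)$. It replaces the clause by

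$$\neg A\vee C\vee d(\bar x)\qquad\text{and}\qquad\neg d(\bar x)\vee D,$$

where $d$ is a new definer and $\bar x$ lists $\operatorname{var}(A)\cap\operatorname{var}(D)$.

Call a query clause *linked* if it is unguarded and each of its variables occurs in at least two literals. If a query clause is neither guarded nor linked, then Sep applies to it with $C$ empty.

### T-Trans

Consider a TRes inference whose main premise is a linked query clause $Q$. Join two indices $j,k\le m$ when $A_j$ and $A_k$ share a top variable. Call the connected components $J_1,\dots,J_t$ *blocks*, and let $\bar v_i$ list the variables of the atoms $A_j\sigma$ with $j\in J_i$. **T-Trans** replaces the resolvent by

$$E_i=d_i(\bar v_i)\vee\bigvee_{j\in J_i}D_j\sigma\quad(1\le i\le t),\qquad Q'=\bigvee_{i\le t}\neg d_i(\bar v_i)\vee\bigvee_{j>m}\neg A_j\sigma.\tag{3}$$

The *pattern* of the inference consists of $Q$, its set of top variables, and the instance $Q\sigma$. The instance is listed in a fixed order of the literals of $Q$ and is taken up to renaming of variables.

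The definers $d_i$ are new when a pattern first occurs. When it recurs, we use the same definers, with their arguments in the corresponding order. Thus the pattern determines $Q'$ up to renaming.

**Proposition 6.1.**

1. *Conden, Split and Sep replace a query clause $Q$ by query clauses of smaller rank and, for Sep, an LG clause with no more variables than $Q$. On each branch the replacements entail $Q$.*
2. *If $Q$ is linked and the side premises are LG clauses, then $Q'$ is a query clause of smaller rank. Each $E_i$ is an LG clause with no more variables than some side premise.*
3. *Over finitely many constants and function symbols, such inferences have finitely many patterns for each $Q$.*

## 7. Answering and rewriting queries over GF and LGF

### The procedure Q-AR

The input is a finite set $N$, divided into LG clauses and query clauses. Each branch maintains a set $\mathcal S$ of LG clauses and a set $\mathcal K$ of linked query clauses. Both start empty.

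To *add* an LG clause, condense it as far as possible. Insert the result in $\mathcal S$, unless it is a tautology or a variant of a member of $\mathcal S$.

To *process* a query clause $Q$, take any one of the following steps. At least one is always available.

- If $Q$ is guarded, add it.
- If $Q$ is linked, insert it in $\mathcal K$.
- Apply Conden, Split or Sep. Add the LG clause produced by Sep, and process each resulting query clause on its branch.

> **Q-AR**
>
> 1. Add the LG clauses of $N$ and process its query clauses.
> 2. While some Fact, Res or TRes inference from $\mathcal S\cup\mathcal K$ has not been performed, perform it.
>    - If its premises are in $\mathcal S$, add the conclusion.
>    - If its main premise is in $\mathcal K$, apply T-Trans and add the $E_i$. If the pattern is new, process $Q'$.
> 3. Close a branch as soon as $\bot\in\mathcal S$. Answer *Yes* if all branches close. Otherwise answer *No* and return $\mathcal S\cup\mathcal K$ for each open branch.

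In [13], a query clause is simplified until it is guarded or *chained-only*, and unguarded chained-only clauses are linked. That strategy is therefore one of those allowed here.

### Two corrections

Algorithm 3 of [13] overwrites $Q$ by $Q'$ after one inference, and its T-Trans always introduces new definers. We retain $Q$ and reuse definers. Both examples below use the linked clause

$$Q=\neg R(x,y)\vee\neg R(y,z)\vee\neg R(z,x).$$

**Example 1 (discarding $Q$ loses completeness).** Let $\Sigma=\{R(a,a)\vee R(b,b)\}$ with $a\succ b$. Then $\Sigma\cup\{Q\}$ is unsatisfiable. The only inference uses three copies of the clause in $\Sigma$. After T-Trans and Conden it yields $d\vee R(b,b)$ and $\neg d$. If $Q$ is now discarded, the remaining clauses are satisfiable.

**Example 2 (always taking new definers loses termination).** The guarded sentence

$$\forall u\bigl(G(u)\to\exists v\,(T(u,v)\wedge G(v)\wedge(R(u,u)\vee R(v,v)))\bigr)$$

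has among its clauses

$$C=\neg G(u)\vee G(fu),\qquad C'=\neg G(u)\vee R(u,u)\vee R(fu,fu).$$

We suppress the nullary literal introduced by Q-Trans, which is never eligible in the steps below. As in [13], definers lie below $R$ in the precedence. Write $H_k=\neg G(u)\vee R(u,u)\vee d_k(u)$.

From $Q$ and three copies of $C'$ we obtain $H_1$ and $\neg d_1(u)$. Given $H_k$ and $\neg d_k(u)$, resolving $H_k$ with $C$ gives $\neg G(u)\vee R(fu,fu)\vee d_k(fu)$. From $Q$, this clause and two copies of $C'$, a new definer yields $H_{k+1}\vee d_k(fu)$ and $\neg d_{k+1}(u)$. Resolution with $\neg d_k(u)$ then gives $H_{k+1}$. The input is satisfiable, so saturation never ends.

### Termination, soundness and completeness

**Theorem 7.1.** *Every run of Q-AR, as defined above, on a finite set $N$ of LG clauses and query clauses terminates. Let $N_1,\dots,N_r$ be the sets returned, where $r=0$ if the answer is Yes. Then:*

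1. *every model of $N$ expands to a model of some $N_i$;*
2. *every $N_i$ entails $N$;*
3. *every $N_i$ is satisfiable.*

**Theorem 7.2 (main theorem).** *Let $\Sigma$ be a finite set of equality-free GF or LGF formulas, and let $q$ be a BCQ. Run Q-AR, as defined above, after Q-Trans.*

1. ***Answering.*** *For every database $\mathcal D$, the run on $\Sigma,\mathcal D,q$ terminates. It answers Yes exactly when $\Sigma\cup\mathcal D\models q$.*
2. ***Rewriting.*** *The run on $\Sigma,q$ alone terminates with sets $N_1,\dots,N_r$. Unskolemising and negating them yields a first-order sentence $\Sigma_q$, which may contain equality and auxiliary predicates but has no Skolem symbols. For every database $\mathcal D$ that avoids the introduced symbols,*

$$\Sigma\cup\mathcal D\models q\iff\text{every }N_i\cup\mathcal D\text{ is unsatisfiable}\iff\mathcal D\models\Sigma_q.$$

*Q-AR decides the middle condition.*

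## 8. Discussion and open problems

In Theorem 7.2, $\mathcal D\models\Sigma_q$ means entailment, as in [14]. It cannot mean evaluation in $\mathcal D$ as a finite structure. Indeed, the guarded sentence $\forall xy(R(x,y)\to(P(x)\to P(y)))$ and the query $\exists x(P(x)\wedge T(x))$ express reachability, which is not first-order definable on finite structures.

We have not treated equality in $\Sigma$ or guarded negation, for which see [11]. It would be interesting to know whether the model construction can be kept apart from the query clauses in those settings too.

## Appendix A. Section 3: From formulas to clauses

**Proof of Proposition 3.3.** Only positively occurring subformulas are renamed, so the claims about models are the usual properties of renaming and Skolemisation.

Apart from $\neg q$, the clauses arising outside the definitions are flat and ground. A clause arising from (1) satisfies (L1) with $\bar u=(\bar x,\bar y)$, and it contains $\neg p(\bar x)$ and every $\neg G_i$. Two variables of $\bar x$ occur together in $\neg p(\bar x)$. Any pair involving a variable of $\bar y$ occurs in some $\neg G_i$, by Definition 3.1. This is (L2). ∎

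## Appendix B. Section 5: T-Inf preserves LG clauses

**Lemma B.1 (truncation).** *Let $\theta$ unify pairs $(A_j,B_j)$ of atoms taken from LG or query clauses. Suppose that all $A_j\theta$ have the same depth $h\ge1$, and let $\sigma$ be an mgu of these pairs. If $\operatorname{dep}(x\theta)<h$, then $x\sigma$ is a variable or a constant.*

*Proof.* Variables outside the pairs are fixed by $\sigma$, so we consider only those inside. Fix a variable $z$. For terms of depth at most $h$, define

$$t^\circ=\begin{cases}t&\text{if $t$ is a constant},\\ z&\text{if $t$ is any other term of depth less than $h$},\\ f(t_1^\circ,\dots,t_k^\circ)&\text{if $t=f(t_1,\dots,t_k)$ has depth $h$}.\end{cases}$$

Put $x\rho=(x\theta)^\circ$. Then $s\rho=(s\theta)^\circ$ for every argument $s$ of the given atoms. This is clear for variables and constants. For $s=f(\bar u)$ it holds because $s\theta$ has depth $h$, by (F2).

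Hence $\rho$ unifies all the pairs, so $\rho=\sigma\rho$. If $\operatorname{dep}(x\theta)<h$, it follows that $\operatorname{dep}(x\sigma)\le\operatorname{dep}(x\rho)=0$. ∎

**Lemma B.2.** *Consider a Res or TRes inference with LG side premises, whose main premise $C$ is an LG or query clause. If $h=0$, then $C\sigma$ and all side premises are flat and ground. If $h\ge1$, then for $j\le m$:*

1. *$C_j\sigma$ is a non-flat LG clause with no more variables than $C_j$, and its tuple $\bar u_j$ has the same variables as $A_j\sigma$;*
2. *$\sigma$ maps each non-top variable of $C$ to a variable or a constant;*
3. *$\sigma$ maps each top variable in $A_j$ to a term of the form $f(\bar u_j)$.*

*Proof.* Suppose $h=0$. Then all $A_j$ and $B_j$ are flat. By (F3), $C$ is flat and the side premises are flat and ground. Every variable of $C$ is top, so it occurs in a resolved atom and is mapped to a constant.

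Suppose $h\ge1$. For $j\le m$ the atom $B_j\theta$ has depth $h$, so $B_j$ is non-flat by (F3). By (F2), every variable of $C_j$ has depth less than $h$ under $\theta$. Lemma B.1 for the resolved pairs now gives (2). Together with (F1) and $A_j\sigma=B_j\sigma$, it also gives (1).

For (3), let $x$ be a top variable in $A_j$. By (F2), $A_j$ is flat, so $x$ is one of its arguments. The corresponding argument of $B_j$ has depth $h$ under $\theta$, so it is neither a variable nor a constant. Its image under $\sigma$ therefore has the form $f(\bar u_j)$. ∎

**Proof of Theorem 5.1.**

*Fact.* The ground case is trivial. Otherwise $B$ is non-flat, by (F3). By (F2) and Lemma B.1 with $\theta=\sigma$, all variables are mapped to variables or constants. Apply (F1), and note that removing a positive literal preserves (L1) and (L2).

*Conden.* Substituting a compound term for a variable of an LG clause increases the depth of the clause. The instance used by Conden is no deeper than the premise, so (F1) applies.

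*Res and TRes.* If $h=0$, the resolvent is flat and ground. Let $h\ge1$. We claim that all $\bar u_j$ equal one tuple $\bar u$, and that $C\sigma$ satisfies (L1) with $\bar u$.

If $C$ is not flat, then $m=1$, and (F3) and (F2) show that there are no top variables. So $C\sigma$ is an LG clause, by Lemma B.2 and (F1). It shares the non-flat atom $A_1\sigma$ with $C_1\sigma$, and thus has the same tuple.

If $C$ is flat, fix a top variable $x$ and write $x\sigma=f(\bar u)$. Every variable $y$ of $C$ occurs with $x$ in a selected literal $\neg A_j$: use the guard in case 4 and (L2) in case 5. This literal is resolved, and $\bar u_j=\bar u$. By Lemma B.2, $\operatorname{var}(y\sigma)\subseteq\operatorname{var}(\bar u)$. Moreover, $y\sigma$ has the form $g(\bar u)$ if $y$ is top, and has depth $0$ otherwise. Every resolved atom contains a top variable, so the claim follows.

Thus (2) satisfies (L1) with $\bar u$, and its variables lie in $\operatorname{var}(C_1\sigma)$. It contains all negative literals of $C_1\sigma$, so it satisfies (L2). ∎

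## Appendix C. Section 6: Reducing query clauses

**Proof of Proposition 6.1.** (1) Conden and Split yield proper subclauses. The first conclusion of Sep is flat with guard $\neg A$. The second is no longer than $Q$ and has fewer variables. Resolving the two on $d(\bar x)$ recovers $Q$.

(2) If $h=0$, all clauses in (3) are flat and ground. Let $h\ge1$. By Lemma B.2(3), the tuple $\bar u_j$ is the same for all $j\in J_i$. By Lemma B.2(1), its variables are those of $\bar v_i$. So $E_i$ satisfies (L1), and it inherits (L2) and the bound on variables from any $C_j\sigma$ with $j\in J_i$. The unresolved atoms contain no top variable, so $Q'$ is flat by Lemma B.2(2).

In both cases every block has at least two members, because $Q$ is linked. Each block contributes one literal to $Q'$, so $Q'$ is shorter than $Q$.

(3) By Lemma B.2, $Q\sigma$ has depth at most $1$. Up to renaming, $Q$ has finitely many such instances. ∎

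## Appendix D. Section 7: Answering and rewriting queries

### Proof of Theorem 7.1

**Termination.** By Theorem 5.1 and Proposition 6.1, all added clauses are LG clauses and all processed clauses are query clauses. No step introduces a constant or a function symbol.

Fix a branch. Arrange its processed query clauses in a forest, with each one below the clause from which it arose. There are finitely many roots. A simplified clause has one child on the branch, and a clause in $\mathcal K$ has at most one child per pattern. Ranks decrease along edges, so the forest is finite by König's lemma.

Hence there are finitely many definers. No added clause has more variables than the maximum over $N$ and this forest. The clauses of $\mathcal S$ have depth at most $1$, have no repeated literals, and are not variants of each other. So $\mathcal S$ and $\mathcal K$ are finite and admit finitely many inferences. Every branch is therefore finite. Since Split is binary, the whole run is finite.

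**(1) Soundness.** Take a model of $N$, and interpret each definer when it is introduced.

- For Sep, let $d(\bar x)$ hold when some values of the other variables of $A$ falsify $\neg A\vee C$. The first conclusion is then true. So is the second, because the premise is true and those other variables do not occur in $D$.
- For T-Trans, let $d_i(\bar v_i)$ mean $\bigwedge_{j\in J_i}A_j\sigma$. Then $Q'$ is equivalent to $Q\sigma$, and $E_i$ follows from the clauses $C_j\sigma=A_j\sigma\vee D_j\sigma$. This meaning depends only on the pattern, so it is also correct when $d_i$ is reused.

At a Split, one of the two variable-disjoint parts is true, and we follow its branch. All other steps derive logical consequences. Every clause on the resulting branch is true, so the branch is open.

**(2) Entailment.** The set $N_i$ entails every clause added on its branch. By Proposition 6.1(1) and induction on rank, it also entails every clause processed there. Hence it entails $N$.

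**(3) Completeness.** Let $\mathcal S$ and $\mathcal K$ be the final sets of an open branch. We work over its Herbrand universe, adding a constant if there is none. Every added clause $H$ is a tautology or has a submultiset with a variant in $\mathcal S$. Thus, in any Herbrand interpretation:

> $(*)$ If a ground instance $H\gamma$ of an added clause is false, then some clause of $\mathcal S$ has a false ground instance that is no greater than $H\gamma$.

*The interpretation.* We proceed by recursion on ground clauses $E$. Let $I_E$ be the set of atoms produced by clauses smaller than $E$. A clause $E=B\vee D$ *produces* the atom $B$ if:

- $E$ is an instance of a clause in $\mathcal S$ with no selected literal;
- $B$ is greater than every literal of $D$; and
- $E$ is false in $I_E$.

Let $I$ be the set of all produced atoms. Suppose $E$ meets the first two conditions. The atoms of $D$ are smaller than $B$, so only clauses smaller than $E$ can produce them. Hence $D$ has the same truth value in $I$ as in $I_E$. It follows that $E$ is true in $I$, and that $D$ is false in $I$ if $E$ produces $B$.

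*Lifting.* Let $C\in\mathcal S\cup\mathcal K$ have a ground instance $C\gamma$ that is false in $I$. Suppose that $C$ has selected literals, or else that the greatest literal of $C\gamma$ is negative. Let $\neg A_1,\dots,\neg A_n$ be the selected literals in the first case. In the second, let $n=1$ and let $\neg A_1\gamma$ be that greatest literal.

Each $A_j\gamma$ lies in $I$. After extending $\gamma$ to variable-disjoint copies of clauses in $\mathcal S$, we may write its producer as $B_j\gamma\vee D_j\gamma$, with $B_j\gamma=A_j\gamma$. By stability of $\succ$, all $B_j$ and $\neg A_j$ are eligible. Since $\gamma$ unifies all $n$ pairs, the corresponding Res or TRes inference was performed. For this inference:

> $(**)$ $\sigma\gamma=\gamma$, and each $D_j\gamma$ is false in $I$ and consists of literals smaller than $A_j\gamma$.

*The clauses of $\mathcal S$ are true in $I$.* Otherwise let $C\gamma$ be the least false ground instance of a clause in $\mathcal S$. It is nonempty, because the branch is open.

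If lifting applies, the $\gamma$-instance of (2) arises from $C\gamma$ by replacing each $\neg A_j\gamma$, for $j\le m$, with $D_j\gamma$. By $(**)$ it is false and smaller than $C\gamma$.

If lifting does not apply, then $C$ has no selected literal and the greatest literal of $C\gamma$ is positive. This literal occurs at least twice, since otherwise $C\gamma$ would meet the first two conditions above and be true. So Fact yields a clause with a smaller false instance.

In either case, $(*)$ contradicts the choice of $C\gamma$. Thus $I$ satisfies $\mathcal S$, and by $(*)$ it satisfies every added clause.

*The processed query clauses are true in $I$.* Otherwise take one of least rank, $Q$, with a false instance $Q\gamma$. It was not added, by the previous step. It was not simplified, by Proposition 6.1(1) and minimality. So $Q\in\mathcal K$, and lifting applies.

Consider the clauses (3) of the resulting inference. Each $E_i$ was added, so it is true in $I$. By $(**)$, this forces $d_i(\bar v_i)\gamma\in I$. The atoms $A_j\sigma\gamma=A_j\gamma$ with $j>m$ also lie in $I$, so $Q'\gamma$ is false. But a variant of $Q'$ was processed, and it has smaller rank than $Q$. This is a contradiction.

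Hence $I$ is a model of $\mathcal S\cup\mathcal K$. ∎

### Proof of Theorem 7.2

By Theorem 7.1, Q-AR terminates and answers Yes exactly on unsatisfiable inputs. With Proposition 3.3, this proves part 1.

For part 2, let $\mathcal D$ avoid the introduced symbols. A model of $\Sigma\cup\mathcal D\cup\{\neg q\}$ expands to a model of some $N_i\cup\mathcal D$. Conversely, each $N_i$ entails $\Sigma\cup\{\neg q\}$. This proves the first equivalence. Each $N_i\cup\mathcal D$ is again an input for Q-AR, which decides its satisfiability.

It remains to unskolemise $N_i$. For each arity $k\ge1$ of a function symbol, let $N_{i,k}$ consist of the non-flat clauses of $N_i$ whose tuple has length $k$. Take new variables $\bar z=(z_1,\dots,z_k)$, and a list $\bar y$ with a new variable $y_f$ for each $k$-ary function symbol $f$. For $C\in N_{i,k}$ with tuple $\bar u_C$ and variables $\bar x_C$, obtain $C^*$ by replacing each $f(\bar u_C)$ with $y_f$. Put

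$$\Phi_{i,k}=\forall\bar z\,\exists\bar y\bigwedge_{C\in N_{i,k}}\forall\bar x_C\,(\bar z=\bar u_C\to C^*).$$

By (L1), this sentence has no compound terms. Skolemising each $y_f$ as $f(\bar z)$ turns it into a sentence equivalent to $N_{i,k}$.

Let $\Phi_i$ be the conjunction of all $\Phi_{i,k}$ and the universally closed flat clauses of $N_i$. Different arities involve different function symbols. So a structure satisfies $\Phi_i$ exactly when the function symbols can be interpreted in it to satisfy $N_i$.

Finally, regard the Skolem constants $\bar c$ as variables and set

$$\Sigma_q=\neg\exists\bar c\,(\Phi_1\vee\dots\vee\Phi_r).$$

Then $\mathcal D\models\Sigma_q$ exactly when no $N_i\cup\mathcal D$ is satisfiable. ∎
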